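\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\phimax}{\phi_{\max}}
\newcommand{\hM}{\hat M}
\newcommand{\bK}{\bar K}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

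\title{Learning Low-Rank and Low-Information\\ Exponential Families at Any Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to learn a member of a $k$-parameter exponential family on $p$ variables from i.i.d.\ samples when the natural parameter is large. General-purpose methods that avoid the partition function pay exponentially in the range of the energy. We show that it suffices to pay exponentially in the \textit{information} shared between the first $i$ variables and the rest. If the pointwise mutual information across each such cut rarely exceeds $\log W$, then $\tilde O(p^3(k+qW)/\epsilon^2)$ samples and polynomial time give total variation error $\epsilon$ over an alphabet of size $q$. The output can be both sampled and evaluated. The integer-valued statistics are arbitrary, and there is no bound on the parameter and no mixing assumption. The linear dependence on $W$ is optimal among efficient methods that treat the statistics as a black box.

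As a consequence, Ising models with an interaction matrix of fixed rank are learnable in time polynomial in the dimension and the interaction strength, whatever the signs of the eigenvalues. If the matrix is positive semidefinite, the cost does not depend on the interaction strength at all. If it is not, some dependence is necessary already at rank one, assuming unique signatures exist. We also obtain guarantees for continuous variables and for parameter recovery.
\end{abstract}

\section{Introduction}

Let $x=(x_1,\dots,x_p)$ be a random vector on a product space with density
\begin{equation}\label{eq:family}
f(x)\propto\exp\big(\langle\theta^*,\Phi(x)\rangle\big).
\end{equation}
The natural statistic $\Phi$, with values in $\R^k$, is known, and the natural parameter $\theta^*$ is not. We call $\langle\theta^*,\Phi(x)\rangle$ the \textit{energy}. We wish to learn $f$ from independent samples in polynomial time.

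Shah, Shah and Wornell \cite{SSW21} gave a convex estimator for general $\Phi$ that avoids the partition function. Their aim was to move beyond node-wise-sparse graphical models to parameters with global structure, with low rank as the leading example. Their estimator reweights the data until it has the moments of the uniform distribution. Accordingly, its sample bound contains a factor $e^{4\Gamma}$, where $\Gamma$ (their $\boldsymbol r^T\boldsymbol d$) bounds the centered energy. The bound is polynomial only when $f$ is pointwise within a polynomial factor of uniform.

Most low-rank models are far from this regime. Consider the Ising model
\begin{equation}\label{eq:ising}
f(x)\propto\exp\big(\tfrac12x^T\bJ x+h^Tx\big),\qquad x\in\{-1,1\}^p .
\end{equation}
A rank-one $\bJ$ of unit norm already has $\Gamma$ of order $p$. A large positive eigenvalue can create well-separated modes, and a large negative eigenvalue can impose a subset-sum constraint that freezes every spin given the others. Moreover, matrices of rank $r$ do not form a convex set, so the ability to evaluate the likelihood on that set does not give an algorithm for maximizing it.

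What remains small in these models is the information that one part of $x$ carries about the other. We show that this alone makes an exponential family learnable.

\subsection{Contributions}

\noindent{\bf 1. A general method whose cost is governed by information.}
For a cut $x=(a,b)$ into a prefix and a suffix, let $K(a,b)=f(a,b)/(f(a)f(b))$. Suppose that at each cut $K\le W$ except with a small inverse-polynomial probability. We learn $f$ to total variation error $\epsilon$ from
\[
n=\tilde O\big(p^3(k+qW)/\epsilon^2\big)
\]
samples in polynomial time (Theorem \ref{thm:main}). The bound does not involve $\theta^*$. The method has no tuning parameters and uses $\Phi$ only through evaluations. It builds a new sample by splicing training samples together, choosing each splice from a maximum-entropy coupling of prefixes and suffixes. In the setting of \cite{SSW21} we have $W\le e^{4\Gamma}$, but $W$ can stay small while $\Gamma\to\infty$. When the Fisher information is bounded below, we also recover $\theta^*$ (Theorem \ref{thm:param}).\\

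\noindent{\bf 2. Low-rank models at any temperature.}
Ising models with $\bJ\succeq0$ of rank $r$ are learned from $\tilde O(p^{r+5}/\epsilon^4)$ samples, for arbitrary real $\bJ$ and $h$. For rank $r$ and arbitrary signature, $\tilde O(p^5(1+p^2\|\bJ\|_{\max})^r/\epsilon^4)$ samples suffice (Corollary \ref{cor:ising}). The same algorithm handles sparse-plus-banded-plus-low-rank matrices and low-rank interactions of higher order.\\

\noindent{\bf 3. Lower bounds.}
Efficient black-box methods need $\Omega(W)$ samples. Assuming unique signatures, the polynomial dependence on $\|\bJ\|_{\max}$ cannot be made polylogarithmic, even for negative semidefinite $\bJ$ of rank one (Theorem \ref{thm:lower}).

\subsection{Related Works}

\noindent{\bf General exponential families.}
The dependence on the accuracy in \cite{SSW21} was improved in \cite{SSW23}, still for bounded energy. For continuous variables and polynomial statistics of fixed degree, score matching recovers the parameter with polynomially many samples \cite{PRS23,SJM26}. These results use derivatives of the statistics and do not produce a sampler or a normalized density.\\

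\noindent{\bf Learning Ising models.}
Node-wise methods recover the parameters at a cost exponential in the largest $\ell_1$ norm of a row of $\bJ$ \cite{VMLC16,KM17}. This has been relaxed for random interactions \cite{GM24,CK25}. Without computational limits, the minimax sample complexity in total variation is $\Theta(p^2/\epsilon^2)$, with no bound on the weights \cite{DMR20}.\\

\noindent{\bf Low-rank Ising models.}
The closest result is that of Koehler, Lee and Vuong \cite{KLV25}, which builds on \cite{KLR22}. They learn a sampler by running an estimated Glauber dynamics from the data. They allow a fixed number of large positive eigenvalues, at a cost polynomial in the largest one, and require the negative eigenvalues to have bounded sum. For matrices of fixed rank, we remove the dependence on the norm in the positive semidefinite case, allow polynomially large negative eigenvalues, and output a normalized density. Their theorem also permits a high-temperature part of full rank, which ours does not cover in general. That low-rank models have little dependence in an entropic sense is known from mean-field theory \cite{Eldan20}.\\

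\noindent{\bf Hardness.}
Neither of our two hypotheses is sufficient alone. Learning to sample an exponential family is cryptographically hard \cite{DDS15}, even for Ising models with known parameters just beyond the high-temperature regime \cite{RV26}. Distributions with one bit of information across each cut include noisy parities \cite{KMR94}. Polynomial-time algorithms for general low-rank sequence models accordingly use conditional queries \cite{LM25}.\\

\noindent{\bf Couplings and recombination.}
The convex program that we solve at one cut is the moment-matching estimator of inverse optimal transport \cite{DG14,APP24}. Permuting parts of samples to eliminate nuisance terms is classical \cite{LQ00,SY24}, and splicing is the crossover operation of population genetics \cite{CS18}. What is new here, to our knowledge, is an analysis of this program that is uniform in $\theta^*$, and its use to learn the whole distribution. The analysis borrows the counting argument for two-part codes \cite{BC91} and Radhakrishnan's entropy proof of Br\'egman's theorem \cite{Rad97}.

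\subsection{Useful notations and outline}

\noindent{\bf Notations.}
We write $[m]=\{1,\dots,m\}$, $x_{\le i}=(x_1,\dots,x_i)$, $x_{>i}=(x_{i+1},\dots,x_p)$ and $z_+=\max\{z,0\}$. Logarithms are natural and $0\log0=0$. Marginals and conditionals of $f$ are also denoted by $f$. For a matrix, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$ are the maximum and the sum of the absolute entries, and $\per$ is the permanent. $\TV$ is total variation distance, and $\tilde O$ hides logarithmic factors.\\

\noindent{\bf Outline.}
Section \ref{sec:setup} gives the model and examples, Section \ref{sec:alg} the algorithm, and Section \ref{sec:results} the guarantees. Section \ref{sec:end} discusses limitations. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:setup}

We work on $[q]^p$ with integer-valued statistics. Corollary \ref{cor:cont} reduces real-valued statistics and continuous variables to this case.

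\begin{assumption}[Natural statistic]\label{as:stat}
We can evaluate $\Phi:[q]^p\to\mathbb Z^k$ at any point, and $\|\Phi(x)\|_\infty\le\phimax$ for an integer $\phimax\ge1$.
\end{assumption}

\begin{assumption}[Natural parameter]\label{as:model}
The probability mass function $f$ is positive. There are $\theta^*\in\R^k$, functions $h_j:[q]\to\R$ and $\zeta\ge0$ such that
\[
\Big|\log f(x)-\langle\theta^*,\Phi(x)\rangle-\sum_{j\in[p]}h_j(x_j)\Big|\le\zeta\qquad\text{for all }x .
\]
\end{assumption}

Model \eqref{eq:family} has $\zeta=0$. The parameter $\theta^*$ and the functions $h_j$ are unknown and unrestricted. For the Ising model we take $\Phi(x)=(x_jx_l)_{j<l}$, so $k\le p^2$ and $\phimax=1$.

\begin{definition}[Cut information]
For $0\le i<p$, a prefix $a\in[q]^i$ and a suffix $b\in[q]^{p-i}$, let
\[
K_i(a,b)=\frac{f(a,b)}{f(a)f(b)}\qquad(\text{so } K_0\equiv1).
\]
Let $W(\eta)$ be the least $W\ge1$ such that $\Prob_{x\sim f}(K_i(x_{\le i},x_{>i})>W)\le\eta$ for all $i$. We call $\log W(\eta)$ the cut information at level $\eta$. Also let $\chi=\max_i\E_{x\sim f}K_i(x_{\le i},x_{>i})$.
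\end{definition}

The mean of $\log K_i$ is the mutual information across the cut, and $\log W(\eta)$ bounds an upper quantile of the same variable. Markov's inequality gives $W(\eta)\le\chi/\eta$.

\medskip
\noindent{\bf Goal.} From $n$ independent samples of $f$, produce a distribution $\hat f$ with $\TV(\hat f,f)$ small, such that $\hat f$ can be sampled and evaluated in polynomial time.

\subsection{Examples}

\begin{proposition}\label{prop:examples}
The bounds in Table \ref{tab} hold, for arbitrary $h$ and $h_j$.
\end{proposition}

\begin{table}[ht]
\centering
\caption{Models with small cut information.}\label{tab}
\medskip
\begin{tabular}{lp{8.2cm}l}
\toprule
&Structure&Bound on $\chi$\\
\midrule
1&Bounded energy: \eqref{eq:family} with energy in an interval of length $2\Gamma$&$e^{4\Gamma}$ (also bounds $W(0)$)\\
\midrule
2&Positive semidefinite low rank: \eqref{eq:ising} with $\bJ\succeq0$ of rank at most $r$ and arbitrary entries&$p^r$\\
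\midrule
3&Sparse-plus-banded-plus-low-rank: \eqref{eq:ising} with $\bJ=\bS+\bD+\bL$, all symmetric, $D_{jl}=0$ for $|j-l|>w$, $\operatorname{rank}\bL\le r$, $\|\bL\|_{\max}\le B$&$e^{4+2\|\bS\|_{1,1}}2^w(1+p^2B)^r$\\
\midrule
4&Higher-order low rank: $\log f=G(\sum_j\psi_j(x_j))+\sum_jh_j(x_j)$, with $\psi_j:[q]\to[-1,1]^r$ and $G$ $\ell$-Lipschitz on $[-p,p]^r$ for $\|\cdot\|_\infty$&$e^2(1+2p\ell)^r$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix \ref{app:examples}. Only the banded term depends on the order of the variables. In row 4, suppose that $G$ is a polynomial of degree $d\le p$. Then Assumption \ref{as:model} holds with $\Phi$ the indicators of all patterns on $d$ coordinates, so $k\le(pq)^d$, and neither $G$ nor the $\psi_j$ need be known. This covers low-rank Potts and tensor models.

\section{Algorithm}\label{sec:alg}

\noindent{\bf The estimator at one cut.}
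Cut $m$ samples after coordinate $i$, giving pairs $(a_1,b_1),\dots,(a_m,b_m)$. We look for the most random way of re-pairing prefixes with suffixes that preserves the sufficient statistic.

\begin{definition}[Maximum-entropy coupling]
Let $T=\sum_t\Phi(a_t,b_t)$. The matrix $\hM$ minimizes $\sum_{s,t}M_{st}\log M_{st}$ over doubly stochastic $m\times m$ matrices $M$ with
\begin{equation}\label{eq:constraint}
\sum_{s,t}M_{st}\,\Phi(a_s,b_t)=T .
\end{equation}
\end{definition}

The identity matrix is feasible and the objective is strictly convex, so $\hM$ exists and is unique. Up to normalization, the dual problem minimizes the convex loss
\[
\frac1{m^2}\sum_{s,t}e^{\langle\theta,\Phi(a_s,b_t)\rangle+u_s+v_t}-\frac1m\sum_t\big(\langle\theta,\Phi(a_t,b_t)\rangle+u_t+v_t\big)
\]
over $(\theta,u,v)$. The loss of \cite{SSW21} compares the data with the uniform distribution. This one compares it with the product of its own two marginals. We use only the primal form.\\

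\noindent{\bf The learned distribution.}
Let $m=\lfloor n/p\rfloor$ and split the data into disjoint batches $\cD_0,\dots,\cD_{p-1}$ of size $m$.

\medskip
\begin{algorithm}[H]
\KwIn{batches $\cD_0,\dots,\cD_{p-1}$}
$x\leftarrow$ the first sample of $\cD_0$\;
\For{$i=0,\dots,p-1$}{
let $(a_1,b_1)$ be $x$, and let $(a_t,b_t)$, $2\le t\le m$, be the $t$-th sample of $\cD_i$, all cut after coordinate $i$\;
compute the maximum-entropy coupling $\hM$ of these pairs\;
draw $t\in[m]$ with probability $\hM_{1t}$ and set $x\leftarrow(a_1,b_t)$\;
}
\KwOut{$x$}
\caption{Maximum-entropy recombination}\label{alg}
\end{algorithm}
\medskip

In the implementation, $\hM$ is replaced by a deterministically computed feasible rational matrix whose objective is within $m^{-2}$ of the optimum. We define $\hat f$ as the law of the output \textit{with the data held fixed}. A method that returned a training sample would therefore have error close to $1$ whenever $f$ is spread over many more than $n$ points.

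\begin{lemma}\label{lem:time}
Under Assumption \ref{as:stat}, one can draw from $\hat f$, and compute $\hat f(z)$ for any $z$, in (expected) time $\mathrm{poly}(n,p,k,\log q,\log\phimax)$, counting each evaluation of $\Phi$ as one step.
\end{lemma}

The proof is in Appendix \ref{app:time}.

\section{Analysis and Main results}\label{sec:results}

\noindent{\bf 1. The coupling estimates the true dependence.}
Fix a cut $i$ and $\eta\in[0,1/2]$. Write $W=W(\eta)$, $K=K_i$ and $\bK=K\cdot\mathbf 1\{K\le W\}$.

\begin{theorem}\label{thm:coupling}
Let Assumptions \ref{as:stat} and \ref{as:model} hold. Let $\hM$ be the maximum-entropy coupling of $m\ge8$ independent samples of $f$. Then
\[
H:=\E\,\frac1{m^2}\sum_{s,t}\Big(\sqrt{m\hM_{st}}-\sqrt{\bK(a_s,b_t)}\Big)^2
\]
satisfies
\[
H\le\frac{k\log(3m\phimax)\log m+5W\log^2m}{m}+5\eta\log m+2\zeta .
\]
\end{theorem}

The proof, in Appendix \ref{app:coupling}, has three steps. (a) By optimality, $m\hM$ explains the true pairing almost as well as $K$ does. (b) The matrix $\hM$ depends on the pairing only through $T$, which takes few values, so it cannot overfit. (c) A bound on permanents shows that a matrix far from $\bK$ explains the pairing poorly.\\

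\noindent{\bf 2. Finite sample guarantees.}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:stat} and \ref{as:model} hold and let $m=\lfloor n/p\rfloor\ge8$. For every $\eta\in[0,1/2]$,
\[
\E\,\TV(\hat f,f)\le7p\sqrt{\Delta},\qquad
\Delta:=\frac{k\log(3m\phimax)\log m+W(\eta)(q+\log^2m)}{m}+\eta\log m+\zeta .
\]
In particular, let $\zeta=0$ and $\eta=\epsilon^2/(100p^2\log m)$. The expected error is at most $\epsilon$ once $n$ exceeds a quantity of order $\tilde O(p^3(k+qW(\eta))/\epsilon^2)$.
\end{theorem}

The proof is in Appendix \ref{app:main}. We add a rule that occasionally aborts Algorithm \ref{alg}, so that the surviving output has a law lying below both $f$ and $\hat f$. Theorem \ref{thm:coupling} shows that aborts are rare.

Since $W(\eta)\le\chi/\eta$, a sample size of $\tilde O(p^3k/\epsilon^2+qp^5\chi/\epsilon^4)$ always suffices when $\zeta=0$. Together with Table \ref{tab} and Lemma \ref{lem:time}, this gives the following.

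\begin{corollary}[Low-rank Ising models]\label{cor:ising}
Algorithm \ref{alg} learns \eqref{eq:ising}, for arbitrary $h$, to expected total variation error $\epsilon$ in time $\mathrm{poly}(n)$, where
\begin{enumerate}
\item[(a)] $n=\tilde O(p^{r+5}/\epsilon^4)$ if $\bJ\succeq0$ has rank at most $r$;
\item[(b)] $n=\tilde O(p^5(1+p^2\|\bJ\|_{\max})^r/\epsilon^4)$ if $\bJ$ has rank at most $r$;
\item[(c)] $n=\mathrm{poly}(p,B,1/\epsilon)$ in row 3 of Table \ref{tab}, if $r=O(1)$ and $w+\|\bS\|_{1,1}=O(\log p)$.
\end{enumerate}
\end{corollary}

For continuous variables, $K_i$, $W$ and $\chi$ are defined with densities.

\begin{corollary}[Real statistics, continuous variables]\label{cor:cont}
Let $f$ be as in \eqref{eq:family} with real-valued $\Phi$, $\|\Phi\|_\infty\le\phi$ and $\|\theta^*\|_1\le R$, where $\phi,R\ge1$ are known. Fix $\zeta\in(0,1)$ and put $\phimax=\lceil R\phi/\zeta\rceil$.
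\begin{enumerate}
\item[(a)] On $[q]^p$, the bound $7p\sqrt\Delta$ holds for Algorithm \ref{alg} run with a rounded statistic.
\item[(b)] On $[0,1]^p$, suppose each coordinate of $\Phi$ is $\ell$-Lipschitz for $\|\cdot\|_\infty$, with $\ell\ge1$ known. With $q=\lceil R\ell/\zeta\rceil$, a quantized version of the algorithm gives a density with $\E\,\TV(\hat f,f)\le11p\sqrt\Delta$ for every $\eta\le1/4$.
\end{enumerate}
\end{corollary}

\noindent{\bf 3. Natural parameter recovery.}
Because $\hat f$ can be evaluated, $\theta^*$ can be found by linear regression. In either setting of Corollary \ref{cor:cont}, take densities relative to the uniform distribution and put $\Gamma=R\phi$. Let $Y(x)$ be $\log\hat f(x)$ clipped to $[-2\Gamma,2\Gamma]$. Let $\hat\theta$ be the slope of the least-squares regression, with intercept, of $Y$ on $\Phi$ over $n'$ fresh samples.

\begin{theorem}\label{thm:param}
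Suppose $\mathrm{Cov}_f(\Phi)\succeq\lambda I$ with $\lambda>0$, and $\E\,\TV(\hat f,f)\le\epsilon$. There is an absolute constant $C$ such that, if $n'\ge Ck^2\phi^4\lambda^{-2}\log(2k/\delta)$, then with probability at least $1-\delta$,
\[
\|\hat\theta-\theta^*\|_2^2\le\frac{256(1+\Gamma^2)\,\epsilon}{\lambda\delta}.
\]
Hence error $\alpha$ is achieved with samples and time polynomial in $k$, $p$, $q$ (or $\ell$), $R$, $\phi$, $\chi$, $1/\lambda$, $1/\alpha$ and $1/\delta$.
\end{theorem}

Both results are proved in Appendix \ref{app:param}. On these domains, the exponential dependence on the energy in \cite{SSW21} is thus replaced by a polynomial in the energy and $\chi$.\\

\noindent{\bf 4. Lower bounds.}
A term $k/\epsilon^2$ is necessary even without computational limits \cite{DMR20}. The term $W$ is a computational cost. Recall that a \textit{unique signature scheme} (e.g., \cite{Lys02}) has a deterministic verifier that accepts exactly one signature for each message, and is unforgeable in polynomial time under chosen-message attacks.

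\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $p$ be large and $4\le N\le2^{p/3}$. Consider a learner that has oracle access to $\Phi$, receives at most $N/4$ samples, and outputs a sampler. Suppose that the learner and one run of the sampler together make at most $2^{p/3}$ oracle calls. Then its expected total variation error is at least $1/2$ on some model \eqref{eq:family} with $q=2$, $k=\phimax=1$ and $W(2^{-p})\le2N$.
\item[(b)] Suppose unique signature schemes exist. Then no $\mathrm{poly}(p)$-time learner outputs, with probability $2/3$, a polynomial-time sampler with error at most $1/2$ for every model \eqref{eq:ising} in which $\bJ\preceq0$ has rank one and $\|\bJ\|_{\max}\le2^{O(p)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (b) adapts the signature argument of \cite{DDS15}. It shows that the difference between parts (a) and (b) of Corollary \ref{cor:ising} is inherent.

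\section{Conclusion, Remarks, Limitations, Future Work}\label{sec:end}

\noindent{\bf Conclusion.}
An exponential family distribution with logarithmic cut information can be learned in polynomial time, however large its natural parameter. In particular, Ising models of fixed rank are learnable at every polynomial interaction strength, and at every strength if $\bJ\succeq0$.\\

\noindent{\bf The role of the rank.}
The algorithm neither imposes nor relaxes a rank constraint. It fits the full $k$-parameter family at each cut, which keeps the problem convex. The rank enters only the analysis, through $W$.\\

\noindent{\bf Limitations and Future Work.}
The estimate $\hat f$ is generally not a member of the family, and we obtain a parameter only under a bound on the Fisher information. The method needs an order of the variables with small cut information. Any order works for low-rank models, but we do not know how to find a good order in general. Models with extensive cut information, such as Ising models on expanders, are not covered, although node-wise methods recover their parameters when the weights are bounded. It would be interesting to combine the two approaches and treat an unknown bounded-degree part together with a strong indefinite low-rank part. Finally, we have not optimized the powers of $p$.

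\clearpage
\appendix
\section*{Appendix}

\textbf{Organization.} Appendix \ref{app:time} treats the convex program and the running time. Appendices \ref{app:coupling} and \ref{app:main} contain the main argument. Appendix \ref{app:examples} verifies the examples, Appendix \ref{app:param} treats continuous variables and parameter recovery, and Appendix \ref{app:lower} proves the lower bounds.

\section{Optimality of the coupling and proof of Lemma \ref{lem:time}}\label{app:time}

\subsection{First-order optimality}

The following fact is standard \cite{Csi75}.

\begin{lemma}\label{lem:opt}
For every feasible $M$, we have $\hM_{st}>0$ whenever $M_{st}>0$, and
\begin{equation}\label{eq:opt}
\sum_{s,t}M_{st}\log\hM_{st}\ge\sum_{s,t}\hM_{st}\log\hM_{st}.
\end{equation}
If the objective at $M$ is within $m^{-2}$ of the optimum, then each row of $M$ is within total variation distance $1/m$ of the same row of $\hM$.
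\end{lemma}

\begin{proof}
The derivative of the objective at $\hM$ in the direction $M-\hM$ is nonnegative. It would be $-\infty$ if $\hM_{st}=0<M_{st}$ for some entry. So it equals $\sum(M_{st}-\hM_{st})(1+\log\hM_{st})$, summed over the support of $\hM$. Both matrices have total mass $m$, which gives \eqref{eq:opt}. By \eqref{eq:opt}, the optimality gap of $M$ is at least $\sum M_{st}\log(M_{st}/\hM_{st})$, the sum of the Kullback--Leibler divergences between corresponding rows. Pinsker's inequality gives the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:time}}

The feasible set is a rational polytope in $[0,1]^{m^2}$, specified by $m^2$ evaluations of $\Phi$. Below $z_0=1/(2m^4)$, replace $z\log z$ by its tangent at $z_0$. This lowers the objective by at most $1/(2m^2)$, keeps it convex, and makes it Lipschitz. The ellipsoid method in the affine hull of the polytope then finds a feasible rational point of the required accuracy in polynomial time \cite{GLS88}. One draw from $\hat f$ solves $p$ such programs.

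To compute $\hat f(z)$, note that coordinates $1,\dots,i$ never change from round $i$ on, and that the current suffix always comes from a single training sample. So on any run with output $z$, the state at the start of round $i$ is $(z_{\le i},y_{>i})$ for one of the $n$ training samples $y$. The probabilities of these states can be updated round by round, discarding transitions that disagree with $z_{i+1}$. This takes at most $np$ convex programs. \qed

\section{Proof of Theorem \ref{thm:coupling}}\label{app:coupling}

\subsection{A bound on permanents}

\begin{lemma}\label{lem:per}
Let $C$ be a $u\times u$ matrix with entries in $[0,c]$ and $\per C>0$, where $u\le m$. Then
\[
\log\frac{\per C}{u!}\le\frac1m\sum_{s,t}C_{st}+m-2u+c(1+\log m).
\]
\end{lemma}

\begin{proof}
For $u=0$ the left side is $0$, so let $u\ge1$. We follow \cite{Rad97}. Let $\pi$ be a random permutation with probability $\prod_sC_{s\pi(s)}/\per C$. Fix an order of the rows. Let $A_s$ be the sum of $C_{st}$ over the columns $t$ that $\pi$ does not assign to rows before $s$.

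Choosing an unused column for each row in turn, with probability proportional to $C_{st}$, produces $\pi$ with probability $\prod_sC_{s\pi(s)}/A_s$. These probabilities sum to at most one. Nonnegativity of relative entropy therefore gives
\[
\log\per C\le\sum_s\E\log A_s .
\]

Now average over a uniformly random order, independent of $\pi$. Let $j_s$ be the number of rows that are not before $s$. It is uniform on $[u]$, so $\sum_s\E\log j_s=\log u!$ and $\sum_s\E[1/j_s]\le1+\log m$. Given $\pi$ and $j_s$, each column other than $\pi(s)$ is unused with probability $(j_s-1)/(u-1)\le j_s/u$. Writing $R_s=\sum_tC_{st}$, we get $\E[A_s\mid\pi,j_s]\le c+j_sR_s/u$. By Jensen's inequality and $\log z\le z-1$,
\[
\log\frac{\per C}{u!}\le\sum_s\E\log\Big(\frac{R_s}u+\frac c{j_s}\Big)
\le\sum_s\Big(\log\frac mu+\frac{R_s}m+\E\frac c{j_s}-1\Big).
\]
Finally, $u\log(m/u)\le m-u$.
\end{proof}

\subsection{Proof of the theorem}

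Write $\rho=m\hM$, $K_{st}=K(a_s,b_t)$ and $\bK_{st}=\bK(a_s,b_t)$. Then $0\le\rho_{st}\le m$ and $\sum_{s,t}\rho_{st}=m^2$. For $s\ne t$, the variables $a_s$ and $b_t$ are independent, so $\E K_{st}=1$. Let
\[
I=\{t\in[m]:K_{tt}\le W\},\qquad\Lambda=\sum_{t\in I}\log\frac{\rho_{tt}}{K_{tt}},\qquad\beta=\frac1{\log m}\le\frac12 .
\]
We have $\E(m-|I|)\le\eta m$. Since the identity matrix is feasible, Lemma \ref{lem:opt} gives $\rho_{tt}>0$, so $\Lambda$ is finite. We bound $\E\Lambda$ from both sides.\\

\noindent{\bf Step (a): lower bound.}
Put $c_s=1$ for $s\in I$ and $c_s=1/K_{ss}\le1$ for $s\notin I$, and let $Q_{st}=c_sK_{st}$. By Assumption \ref{as:model}, there are numbers $u_s,v_t$ with
\[
\big|\log Q_{st}-\langle\theta^*,\Phi(a_s,b_t)\rangle-u_s-v_t\big|\le\zeta .
\]
The matrix $\hM$ and the identity have the same row sums and column sums, and both satisfy \eqref{eq:constraint}. Hence the terms in $\theta^*$, $u$ and $v$ cancel exactly, and
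\[
\sum_{s,t}\hM_{st}\log Q_{st}\ge\sum_t\log Q_{tt}-2\zeta m=\sum_{t\in I}\log K_{tt}-2\zeta m .
\]
This is the only place where the exponential family is used. Apply \eqref{eq:opt} with $M$ the identity, and then $z\log(z/y)\ge z-y$:
\[
\sum_t\log\rho_{tt}\ge\sum_{s,t}\hM_{st}\log\rho_{st}\ge\sum_{s,t}\hM_{st}\log Q_{st}+m-\frac1m\sum_{s,t}Q_{st}.
\]
Since $Q_{st}\le K_{st}$ and $Q_{tt}\le W$, we have $\E\frac1m\sum Q_{st}\le m+W$. Using $\log\rho_{tt}\le\log m$ for $t\notin I$, we obtain
\begin{equation}\label{eq:stepa}
\E\Lambda\ge-W-2\zeta m-\eta m\log m .
\end{equation}

\noindent{\bf Step (b): counting values of the sufficient statistic.}
The statistic $T$ lies in $\cT=\{-m\phimax,\dots,m\phimax\}^k$, and $\log|\cT|\le k\log(3m\phimax)$. For $\tau\in\cT$, let $\rho^\tau$ be $m$ times the solution of the convex program with $\tau$ in place of $T$. If that program is infeasible, let $\rho^\tau$ be the all-ones matrix. Thus $\rho=\rho^\tau$ when $\tau=T$. For fixed $\tau$, uniqueness implies that permuting the suffixes $b_t$ permutes the columns of $\rho^\tau$ in the same way. Define
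\[
C^\tau_{st}=\bK_{st}^{1-\beta}(\rho^\tau_{st})^\beta,\qquad
\Pi_\tau=\frac{\per\,(C^\tau_{st})_{s,t\in I}}{|I|!},\qquad
V_\tau=\frac1{\Pi_\tau}\prod_{t\in I}\Big(\frac{\rho^\tau_{tt}}{K_{tt}}\Big)^\beta,
\]
where ratios with $\Pi_\tau=0$ are set to $0$.

Condition on $I$ and on the pairs with indices outside $I$, and regard $I$ as a fixed set. The pairs in $I$ are then independent with mass function $f(a)f(b)\bK(a,b)/\kappa$, where $\kappa=\Prob(K\le W)\ge1-\eta$. Let $\E_0$ denote expectation when, instead, all the $a_t$ and $b_t$ with $t\in I$ are drawn independently from their marginals. A change of measure shows that the conditional mean of $V_\tau$ is
\[
\kappa^{-|I|}\,\E_0\Big[\frac{\prod_{t\in I}C^\tau_{tt}}{\Pi_\tau}\Big].
\]
Permuting $(b_t)_{t\in I}$ by $\pi$ preserves both the law under $\E_0$ and the value of $\Pi_\tau$. It turns the numerator into $\prod_{t\in I}C^\tau_{t\pi(t)}$, whose average over $\pi$ is $\Pi_\tau$. So the last expectation is at most $1$.

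Since $V_T\le\sum_\tau V_\tau$, it follows that $\E V_T\le|\cT|\kappa^{-m}$. We have $\Pi_T>0$, because the diagonal entries indexed by $I$ are positive, and $\log V_T=\beta\Lambda-\log\Pi_T$. Jensen's inequality and $\log(1/\kappa)\le2\eta$ give
\begin{equation}\label{eq:stepb}
\beta\,\E\Lambda\le\E\log\Pi_T+\log|\cT|+2\eta m .
\end{equation}

\noindent{\bf Step (c): bounding the permanent.}
Let $C_{st}=\bK_{st}^{1-\beta}\rho_{st}^\beta$. By the choice of $\beta$, $C_{st}\le Wm^\beta=eW$. For $y,z\ge0$, the weighted AM--GM inequality gives
\[
y^{1-\beta}z^\beta\le(1-2\beta)y+2\beta\sqrt{yz}=(1-\beta)y+\beta z-\beta(\sqrt y-\sqrt z)^2 .
\]
As $\E\frac1m\sum\bK_{st}\le m+W$ and $\frac1m\sum\rho_{st}=m$, we get
\[
\E\frac1m\sum_{s,t\in[m]}C_{st}\le m+W-\beta mH .
\]
Apply Lemma \ref{lem:per} to the submatrix indexed by $I$, with $c=eW$. Since $\E(m-2|I|)\le-m+2\eta m$,
\begin{equation}\label{eq:stepc}
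\E\log\Pi_T\le W+2\eta m+eW(1+\log m)-\beta mH .
\end{equation}

Combining \eqref{eq:stepa}, \eqref{eq:stepb} and \eqref{eq:stepc}, and dividing by $\beta m$, gives
\[
H\le\frac{\log|\cT|\log m+W\big(1+(1+e)\log m+e\log^2m\big)}m+5\eta\log m+2\zeta .
\]
Since $\log m\ge2$, the factor multiplying $W$ is at most $5\log^2m$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $W=W(\eta)$. We may assume $W\le m$, as otherwise the bound exceeds $1$. We first analyze the algorithm with exact couplings.\\

\noindent{\bf An aborting version of the algorithm.}
Consider round $i$, with current prefix $a=a_1$. Let $y_t\in[q]$ be the first symbol of $b_t$, and let $f(y\mid a)$ be the true conditional law of $x_{i+1}$. Define $\omega_1=0$ and
\[
\omega_t=\frac{\bK(a,b_t)}m\quad(t\ge2),\qquad\Omega(y)=\sum_{t:\,y_t=y}\omega_t,
\]
\[
w_t=\min\{\hM_{1t},\omega_t\}\cdot\min\Big\{1,\frac{f(y_t\mid a)}{\Omega(y_t)}\Big\},
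\]
where the last factor is $1$ if $\Omega(y_t)=0$. The modified algorithm picks $t$ with probability $w_t$ and aborts with the remaining probability. It is used only in the analysis.

With the data fixed, let $g(z)$ be the probability that it outputs $z$. Since $w_t\le\hM_{1t}$, we have $g\le\hat f$. Also, from any state with prefix $a$, the probability of surviving round $i$ with $x_{i+1}=y$ is $\sum_{t:y_t=y}w_t\le f(y\mid a)$. That coordinate never changes afterwards, so
\[
g(z)\le\prod_{i=0}^{p-1}f(z_{i+1}\mid z_{\le i})=f(z).
\]
Therefore
\begin{equation}\label{eq:abort}
\TV(\hat f,f)=1-\sum_z\min\{\hat f(z),f(z)\}\le1-\sum_zg(z)=\Prob(\text{abort}\mid\text{data}).
\end{equation}

\noindent{\bf The law of the state.}
Let $\mu_i(x)$ be the probability, now also over the data, of reaching round $i$ in state $x$. This event is independent of samples $2,\dots,m$ of $\cD_i$. We claim that $\mu_i\le f$ pointwise. We have $\mu_0=f$. If $\mu_i\le f$, then $w_t\le\omega_t$ gives
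\[
\mu_{i+1}(a,b)\le\sum_{x:\,x_{\le i}=a}\mu_i(x)\sum_{t\ge2}\frac{\bK(a,b)}m\,\Prob(b_t=b)\le f(a)K(a,b)f(b)=f(a,b).
\]
This proves the claim. Hence the probability of aborting in round $i$ is at most $\E[1-\sum_tw_t]$, computed with a state drawn from $f$ independently of the other $m-1$ samples. In that case the $m$ pairs are i.i.d., and Theorem \ref{thm:coupling} applies.\\

\noindent{\bf The abort probability in one round.}
From the definition of $w_t$,
\begin{equation}\label{eq:two}
1-\sum_tw_t\le\sum_t(\hM_{1t}-\omega_t)_++\sum_y\big(\Omega(y)-f(y\mid a)\big)_+ .
\end{equation}
With the notation of Appendix \ref{app:coupling}, the first sum is at most $W/m+\frac1m\sum_t(\rho_{1t}-\bK_{1t})_+$. The pairs are exchangeable, so in expectation row $1$ may be replaced by the average over all rows. Using $(z-y)_+\le2\sqrt z\,|\sqrt z-\sqrt y|$, the Cauchy--Schwarz inequality and $\sum\rho_{st}=m^2$, we get
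\[
\E\sum_t(\hM_{1t}-\omega_t)_+\le\frac Wm+\E\frac1{m^2}\sum_{s,t}(\rho_{st}-\bK_{st})_+\le\frac Wm+2\sqrt H .
\]

For the second sum, condition on $a$. For $t\ge2$ we have $\E[K(a,b_t)\mathbf 1\{y_t=y\}\mid a]=f(y\mid a)$. Thus $\Omega(y)$ is a sum of independent terms in $[0,W/m]$, with mean at most $f(y\mid a)$ and variance at most $Wf(y\mid a)/m$. The second sum in \eqref{eq:two} therefore has mean at most
\[
\sum_y\sqrt{Wf(y\mid a)/m}\le\sqrt{qW/m}.
\]

Since $W/m\le\sqrt{qW/m}$, and $H+qW/m\le5\Delta$ by Theorem \ref{thm:coupling}, each round aborts with probability at most
\[
2\sqrt H+2\sqrt{qW/m}\le2\sqrt{10\Delta}.
\]
By \eqref{eq:abort}, $\E\,\TV(\hat f,f)\le2\sqrt{10}\,p\sqrt\Delta$ for exact couplings.

By Lemma \ref{lem:opt}, using approximate couplings changes the output law by at most $p/m$ in total variation. As $\Delta\ge4/m$ and $m\ge8$, this is at most $p\sqrt\Delta/5$. Finally, $2\sqrt{10}+1/5<7$. \qed

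\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Fix a cut $i\ge1$. Since $\sum_af(a\mid b)=1$,
\begin{equation}\label{eq:chi}
\E K_i=\sum_{a,b}f(a\mid b)f(b\mid a)\le\sum_b\max_af(b\mid a).
\end{equation}
Suppose the prefixes can be split into $N$ classes with the following property: for $a,a'$ in one class, $\log f(a,b)-\log f(a',b)$ is within $\gamma$ of a quantity that does not depend on $b$. Then $f(b\mid a)\le e^{2\gamma}f(b\mid a')$. Taking one representative per class in \eqref{eq:chi} gives
\begin{equation}\label{eq:classes}
\E K_i\le e^{2\gamma}N .
\end{equation}

\noindent{\bf Row 1.} Use one class and $\gamma=2\Gamma$. Averaging $f(b\mid a)\le e^{4\Gamma}f(b\mid a')$ over $a'$ shows that $K_i\le e^{4\Gamma}$ everywhere.\\

\noindent{\bf Row 2.} Write $\bJ=UU^T$, where $U$ has rows $U_j\in\R^r$. For a standard Gaussian $z\in\R^r$, we have $\exp(\frac12x^T\bJ x)=\E\exp(z^TU^Tx)$. So $f$ is a mixture over $z$ of product distributions with fields $h_j+\langle U_j,z\rangle$. In particular, $f(b\mid a)\le\sup_zf(b\mid z)$.

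Let $\xi_j$ be independent with $\Prob(\xi_j<t)=1/(1+e^{-2t})$. For each $z$, the vector
\[
\sigma(z)=\big(\operatorname{sign}(h_j+\langle U_j,z\rangle-\xi_j)\big)_{j>i}
\]
has law $f(\cdot\mid z)$. Thus
\[
\sum_b\sup_zf(b\mid z)\le\sum_b\Prob(\sigma(z)=b\text{ for some }z).
\]
The right side is the expected number of vectors in $\{-1,1\}^{p-i}$ attained by $\sigma$. An arrangement of at most $p-1$ hyperplanes in $\R^r$ has at most $\sum_{l\le r}\binom{p-1}l\le p^r$ open cells. Now apply \eqref{eq:chi}.\\

\noindent{\bf Row 3.} The part of the energy that involves both sides of the cut is $b^T\bJ_{21}a$, where the subscript denotes the block with rows $>i$ and columns $\le i$. The vectors $\bL_{21}a$ lie in a space of dimension at most $r$ and have $\ell_1$ norm at most $p^2B/4$. By the volume bound, they are covered by at most $(1+p^2B)^r$ balls of $\ell_1$ radius $1$. Classify prefixes by their ball and their last $\min\{w,i\}$ symbols. Within a class,
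\[
\bD_{21}(a-a')=0,\qquad|b^T\bL_{21}(a-a')|\le2,\qquad|b^T\bS_{21}(a-a')|\le\|\bS\|_{1,1}.
\]
Apply \eqref{eq:classes} with $\gamma=2+\|\bS\|_{1,1}$.\\

\noindent{\bf Row 4.} Split $[-p,p]^r$ into at most $(1+2p\ell)^r$ cubes of side at most $1/\ell$. Classify $a$ by the cube containing $\sum_{j\le i}\psi_j(a_j)$, and apply \eqref{eq:classes} with $\gamma=1$. \qed

\section{Proofs of Corollary \ref{cor:cont} and Theorem \ref{thm:param}}\label{app:param}

\subsection{Proof of Corollary \ref{cor:cont}}

(a) Use the statistic $\lfloor R\Phi/\zeta\rfloor$, rounded coordinate-wise, with parameter $\zeta\theta^*/R$. The energy changes by at most $\zeta$, so Assumptions \ref{as:stat} and \ref{as:model} hold.

(b) Split $[0,1]$ into $q$ equal intervals and replace each sample by its cell in $[q]^p$. On a cell, the energy is within $R\ell/(2q)\le\zeta/2$ of its value at the center. Evaluate $\Phi$ at the centers and round as in (a). The law of the cell then satisfies Assumption \ref{as:model} with $2\zeta$.

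Fix a cut. Let $P$ be the law of $x$, let $P'$ be the product of its prefix and suffix marginals, and let $W=W(\eta)$. Let $E$ be the union of the cells whose $P$-mass exceeds $2W$ times their $P'$-mass. Then
\[
P(E)\le\eta+WP'(E)\le\eta+P(E)/2,
\]
so $P(E)\le2\eta$. The cut information of the quantized law at level $2\eta$ is thus at most $\log(2W)$. Theorem \ref{thm:main} learns this law to expected error $7p\sqrt{2\Delta}$.

Finally, output a uniform point of the chosen cell. The true conditional density on a cell is at least $e^{-\zeta}$ times the uniform one, so this adds error at most $\zeta\le\sqrt\Delta$. We conclude since $7\sqrt2+1<11$. \qed

\subsection{Proof of Theorem \ref{thm:param}}

The function $Y^*=\log f$ is affine in $\Phi$ with slope $\theta^*$, and $|Y^*|\le2\Gamma$. With $z=\hat f/f$, clipping gives $|Y-Y^*|\le\min\{4\Gamma,|\log z|\}$. Treating $|z-1|\ge1/2$ and $|z-1|<1/2$ separately, we get
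\[
(Y-Y^*)^2\le32(1+\Gamma^2)\,|z-1| .
\]
Since $\E_f|z-1|=2\,\TV(\hat f,f)$, Markov's inequality shows that the mean of $(Y-Y^*)^2$ over the fresh samples is at most $128(1+\Gamma^2)\epsilon/\delta$, with probability at least $1-\delta/2$.

Let $\hat\Sigma$ be the empirical covariance of $\Phi$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all its entries are within $\lambda/(2k)$ of those of $\mathrm{Cov}_f(\Phi)$, and then $\hat\Sigma\succeq\lambda I/2$.

By linearity, $\hat\theta-\theta^*$ is the least-squares slope for the response $Y-Y^*$. The centered fitted values are an orthogonal projection of this response. So $(\hat\theta-\theta^*)^T\hat\Sigma(\hat\theta-\theta^*)$ is at most the empirical mean of $(Y-Y^*)^2$, which proves the bound.

For the last claim, take $\epsilon=\alpha^2\lambda\delta/(256(1+\Gamma^2))$. Apply Corollary \ref{cor:cont} with $\zeta$ and $\eta\log m$ small multiples of $\epsilon^2/p^2$, and use $W(\eta)\le\chi/\eta$ and Lemma \ref{lem:time}. \qed

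\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

(a) Let $A$ be a uniformly random subset of $\{0,1\}^p$ of size $N$. Take $\Phi=\mathbf 1_A$ and $\theta^*=2p$. The mass outside $A$ is at most $2^pe^{-2p}\le2^{-p}$. For $x\in A$ we have $K_i\le1/f(x)\le2N$. So $W(2^{-p})\le2N$.

At a cost of $o(1)$ in probability, we may take the samples to be uniform on $A$. Let $A_0$ be the set of sampled points. Given the samples, $A\setminus A_0$ is a uniformly random subset of the remaining points of size $N-|A_0|$.

Run the learner and then the sampler with the oracle $\mathbf 1_{A_0}$. Given the samples, this run is independent of $A\setminus A_0$, and it agrees with the real run unless a query lands in that set. So the real output lies in $A\setminus A_0$ with probability at most
\[
\frac{(2^{p/3}+1)N}{2^p-N}=o(1).
\]
On the other hand, $f(A\setminus A_0)\ge3/4-o(1)$. The expected error is therefore at least $3/4-o(1)$ on average over $A$, and hence for some $A$.

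\medskip
(b) Fix a verification key for messages of $\nu$ bits, where $\nu$ is the security parameter, and write the verifier as a NAND circuit. Introduce a $0/1$ variable for each message bit, each signature bit and each gate output, and a slack bit for each gate. A gate with inputs $y_1,y_2$, output $y_3$ and slack $y_4$ gives the equation
\[
y_1+y_2+2y_3-y_4-2=0 .
\]
For each $(y_1,y_2)$ it has exactly one solution, and that solution has $y_3=\mathrm{NAND}(y_1,y_2)$. Add the equation stating that the circuit outputs $1$. The system has $p$ variables, with $\nu\le p\le\mathrm{poly}(\nu)$, and exactly one solution for each message. That solution contains the message's signature.

Every left side is an integer in $[-3,2]$. Multiplying the $j$-th equation by $10^j$ and summing therefore gives a single equivalent equation $\langle v,y\rangle=c$, with integer coefficients of size $2^{O(p)}$. Let
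\[
f(y)\propto\exp\big(-2p(\langle v,y\rangle-c)^2\big).
\]
In the variables $x=2y-1$, this is the model \eqref{eq:ising} with $\bJ=-p\,vv^T$. It is within total variation distance $2^{-p}$ of the uniform distribution on solutions.

A forger requests signatures of polynomially many uniformly random messages and completes them to solutions. It gives these to the learner and runs the resulting sampler once. Under $f$, all but a negligible mass lies on solutions whose message was not requested. So the output contains a valid signature of a new message with probability at least $\frac23\cdot\frac12-o(1)$. This contradicts unforgeability. \qed

\end{document}
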